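# Variance without the Horizon: A Value-Incentivized Method and a Barrier for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In tabular and linear mixture Markov decision processes (MDPs) with total reward at most one, the regret over $K$ episodes scales with the square root of the accumulated variance $\mathsf{Var}_K$ of the optimal value function, and only logarithmically with the horizon $H$. Whether time-homogeneous linear MDPs admit a horizon-free, variance-dependent guarantee has remained open. We show that they do, but not at the square-root rate. Starting from the view of optimistic exploration as a regularized Lagrangian, we add redundant Bellman constraints with smaller noise. The resulting method has regret $\widetilde O(d^{5/2}(K\,\mathsf{Var}_K)^{1/4}+d^{17/5}K^{2/5})$ in dimension $d$, without knowing the variance. Conversely, we construct linear MDPs of dimension $O(\log^2H)$ on which every algorithm has regret $\Omega(\sqrt{H\,\mathbb E\mathsf{Var}_K})$. They rule out any horizon-free bound with leading term $K^{1/2-a}\mathsf{Var}_K^a$ for $a>1/3$.

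## 1 Introduction

Online reinforcement learning (RL) is often easier than worst-case theory suggests, for two reasons. A long episode need not be harder than a short one when its total reward is bounded (Jiang and Agarwal, 2018). An environment with predictable outcomes also needs little exploration. In tabular and linear mixture MDPs, one bound captures both effects: the regret is of order $\sqrt{\mathsf{Var}_K}+1$, up to logarithms and factors of the model size (Zhou et al., 2023; Zhao et al., 2023).

These results estimate the transition model. In a linear MDP (Jin et al., 2020), the model may have infinitely many parameters, so the learner must estimate a separate Bellman backup for each of the $H$ value functions. Zhang et al. (2024) removed the polynomial dependence on $H$ by sharing every transition among these estimates. Sharing conflicts with variance adaptation, because a transition that is nearly noiseless for its own value function can be noisy for the others. Zhao et al. (2026, Appendix D) record the following question as open:

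> *Can regret in time-homogeneous linear MDPs be horizon-free and variance-dependent at the same time?*

### 1.1 Our contribution

The answer is yes, but the rate known for tabular and linear mixture MDPs is unattainable.

- *Redundant constraints in the Lagrangian.* Yang et al. (2025) derive optimistic exploration from the regularized Lagrangian of value maximization under Bellman constraints. This Lagrangian depends on how the constraints are written. We split each Bellman equation into a clipped part, which is tested on shared data, and a tail part, which is tested only at nearby steps.

- *A horizon-free, variance-dependent bound.* The resulting value-incentivized split-residual (VSR) method has regret $\widetilde O(d^{5/2}(K\,\mathsf{Var}_K)^{1/4}+d^{17/5}K^{2/5})$. The same method has regret $\widetilde O(d^2)$ when transitions are deterministic (Theorem 1).

- *Impossibility of the square-root rate.* A leading term proportional to $\sqrt{\mathsf{Var}_K}$ must carry a factor $\sqrt H$, even when rewards are known and $d=O(\log^2H)$ (Theorem 2). VSR attains this factor. Without it, the exponent of $\mathsf{Var}_K$ is at most $1/3$ (Corollary 1).

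The results are statistical, and we do not claim that VSR runs in polynomial time. We also do not determine where the best horizon-free exponent lies in $[1/4,1/3]$.

### 1.2 Related work

**Horizon-free RL.** Logarithmic dependence on $H$ was obtained for tabular MDPs by Wang et al. (2020), and for linear mixture MDPs by Zhang et al. (2021) and Zhou and Gu (2022). See Zhou et al. (2026) for recent tabular results. The closest work to ours is Zhang et al. (2024), whose bound for linear MDPs is $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$ regardless of the variance. We use their observation that optimal values vary slowly across steps, and their dyadic grouping of steps.

**Variance-dependent regret.** Our variance measure is that of Zhou et al. (2023) and Zhao et al. (2023). The latter prove the bound $\widetilde O(d\sqrt{\mathsf{Var}_K}+d^2)$ for linear mixture MDPs. Zhao et al. (2026) study time-inhomogeneous linear MDPs, where transitions are not shared across steps. Theorem 2 shows that linear MDPs and linear mixture MDPs behave differently in the homogeneous setting.

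**Optimism through regularization.** Biasing an estimate toward high value goes back to Kumar and Becker (1982). Liu et al. (2023) developed it for function approximation, and Yang et al. (2025) gave the primal-dual derivation on which we build, using the reparameterization of Dai et al. (2018). We keep the optimality form of the constraints and do not parameterize an actor. Our clipped multipliers and empirical normalization are close to the tests of Zhang et al. (2021) and Chen et al. (2022). Our potential argument uses online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023). The lower bound counts with short cycles, a classical device for unary automata (Chrobak, 1986).

**Paper organization and notation.** Section 2 gives the setting and motivation, Section 3 presents the method and both theorems, and Section 4 concludes. All proofs are in the appendix. We write $[n]=\{1,\dots,n\}$ and $x\wedge y=\min\{x,y\}$. The projection of $y$ onto $[-\tau,\tau]$ is $[y]_\tau$, and $\{y\}_\tau=y-[y]_\tau$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ hides powers of $\log(dKH/\delta)$.

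## 2 Background and Motivation

### 2.1 Background

**Time-homogeneous episodic MDPs.** The MDP has a state space $\mathcal S$, a finite action space, a kernel $P$ and a deterministic reward $r\ge0$. We write $z=(s,a)$ and index time by the number $n$ of *remaining* steps. Thus $Q_0^\star=V_0^\star=0$ and
$$Q_n^\star=r+PV_{n-1}^\star,\qquad V_n^\star(s)=\max_aQ_n^\star(s,a).$$
For a function $\psi$ of the next state, $P\psi(z)$ and $\mathbb V_z(\psi)$ denote its conditional mean and variance given $z$.

**Regret and variance.** Episode $k$ starts at an arbitrary state $s_{k,H}$. The learner runs a policy $\pi_k$ and observes $\xi_{k,n}=(z_{k,n},r(z_{k,n}),s_{k,n-1})$ for $n=H,\dots,1$. Define
$$\mathsf{Regret}(K)=\sum_{k=1}^K(V_H^\star-V_H^{\pi_k})(s_{k,H}),\qquad \mathsf{Var}_K=\sum_{k=1}^K\sum_{n=1}^H\mathbb V_{z_{k,n}}(V_{n-1}^\star).$$

**Assumption 1 (linear MDP).** There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that $r(z)=\langle\phi(z),\zeta\rangle$ and $P(\cdot\mid z)=\langle\phi(z),\mu(\cdot)\rangle$. The unknown parameters satisfy $\|\zeta\|_2\le\sqrt d$ and $\|\int\psi\,d\mu\|_2\le\sqrt d\,\|\psi\|_\infty$.

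**Assumption 2 (bounded value).** $V_H^\star(s)\le1$ for all $s$.

Assumption 2 holds whenever every trajectory has total reward at most one. We call $\langle\phi,w\rangle$ a *linear function of norm at most $\rho$* if $\|w\|_2\le\rho$.

### 2.2 Motivation: which constraints should be dualized?

Consider maximizing $V_H(s)$ subject to $Q_n=r+PV_{n-1}$ for all $n$, where $V_n=\max_aQ_n$. On a transition $\xi=(z,r,s')$, the sampled residual of constraint $n$ is
$$\ell_n(\xi)=Q_n(z)-r-V_{n-1}(s').\tag{1}$$
Yang et al. (2025) attach a multiplier $\lambda(z)$ to this residual and penalize $\lambda^2$. Taking $\lambda$ proportional to $Q_n-g$, for an auxiliary function $g$, recovers the usual difference of squared losses.

We keep this form of the multiplier, clip it, and penalize $\lambda^2\ell_n^2$ instead. If $\Delta_n(z)$ is the conditional mean of $\ell_n$, then
$$\sup_{\lambda\in\mathbb R}\ \mathbb E[\lambda\ell_n-\lambda^2\ell_n^2\mid z]=\frac{\Delta_n(z)^2}{4\big(\Delta_n(z)^2+\mathbb V_z(V_{n-1})\big)}.$$
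A transition collected with $m$ steps left therefore counts toward constraint $n$ with weight about $1/\mathbb V_z(V_{n-1})$. However, $\mathsf{Var}_K$ controls only $\mathbb V_z(V^\star_{m-1})$. Our lower bound exploits a large ratio between these two variances.

Our algorithm uses the fact that $\ell_n$ and $\ell_m$ differ by at most a small number $\tau$ when $n$ is near $m$. In that case $|\{\ell_n\}_\tau|\le|\ell_m|$, so the tail of residual $n$ has small noise at all nearby steps. The clipped part has amplitude $\tau$, and we will show that it is cheap to test on shared data. Constraints on these two parts leave the feasible $Q$-functions unchanged, but they strengthen the regularized Lagrangian.

## 3 Value-Incentivized Split-Residual Method

### 3.1 Algorithm development

**Blocks and windows.** Partition $[H]$ into the $L=\lfloor\log_2H\rfloor+1$ *blocks* $\{2^j,\dots,2^{j+1}-1\}\cap[H]$. Let
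$$\mathcal T=\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_2K\rceil\}.$$
For $\tau\in\mathcal T$, cut block $j$ into consecutive *windows* of length $\lfloor\tau2^j/(4d)\rfloor+1$, the last one possibly shorter. Let $\mathcal W_\tau$ be the resulting partition of $[H]$. Its size satisfies
$$J_\tau:=|\mathcal W_\tau|\le H\wedge(5dL/\tau).$$
For an interval $I\subseteq[H]$, write $\mathcal D_{k,I}=\{\xi_{i,m}:i<k,\ m\in I\}$.

**Primal variables.** A hypothesis $f\in\mathcal F$ has two parts.

1. Linear functions $Q_1,\dots,Q_H$ of norm at most $2\sqrt d$, with values in $[0,1]$ and $\|Q_n-Q_{n-1}\|_\infty\le2d/n$. Here $Q_0=0$.
2. Auxiliary linear functions $G_{n,\tau,c}$ of norm at most $\sqrt d$, with values in $[-\tau,\tau]$, for $n\in[H]$, $\tau\in\mathcal T$ and $c\in[-1,1]$. Their parameters are $\sqrt d$-Lipschitz in $c$, which makes $\mathcal F$ compact.

If $n$ and $m$ lie in one window of $\mathcal W_\tau$, then $\|Q_n-Q_m\|_\infty$ and $\|V_{n-1}-V_{m-1}\|_\infty$ are at most $\tau/2$. Hence
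$$|\ell_n(\xi)-\ell_m(\xi)|\le\tau\quad\text{for every }\xi.\tag{2}$$

**Residuals.** In addition to (1), define the clipped and tail residuals
$$\ell_{n,\tau,c}(\xi)=G_{n,\tau,c}(z)-[V_{n-1}(s')-c]_\tau,\qquad \ell_{n,\tau}(\xi)=\ell_n(\xi)-\ell_{n,\tau,\,Q_n(z)-r}(\xi).$$
Given $z$, the only random term in $\ell_{n,\tau}$ is $\{\ell_n\}_\tau$.

**Regularized Lagrangian.** Let $\Lambda$ consist of the constants in $[-1/16,1/16]$ and the functions $\gamma[\langle\phi,w\rangle]_1$ with $0\le\gamma\le1/16$ and $\|w\|_2\le4\sqrt dKH$. For a residual $\ell$ and data $\mathcal D$, put
$$\mathcal L(\ell;\mathcal D)=\sup_{\lambda\in\Lambda}\sum_{\xi\in\mathcal D}\big(\lambda(z)\ell(\xi)-\lambda(z)^2\ell(\xi)^2\big).$$
The loss $\mathcal L_k(f)$ is the supremum of the following quantities over all $\tau$ and $c$:

- $\mathcal L(\ell_n;\mathcal D_{k,B})$ and $\mathcal L(\ell_{n,\tau,c};\mathcal D_{k,B})$, for every block $B$ and $n\in B$;
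- $\mathcal L(\ell_{n,\tau};\mathcal D_{k,I})$, for every $I\in\mathcal W_\tau$ and $n\in I$.

**Excluding noisy hypotheses.** A hypothesis could make its loss small by having large variance. To prevent this, we compare it with the hypotheses already played. Let $\ell_n^i$ be the residual (1) of the hypothesis played in episode $i$, and define
$$\widehat S_{k,I}=\sum_{i<k}\Big(1\wedge\sum_{m\in I}\ell_m^i(\xi_{i,m})^2\Big).$$
Given parameters $\beta,\kappa,C_1$, set
$$R_k(\tau)=L\beta^3(1+\sqrt{\tau K})+\sqrt{\beta^3\kappa}\sum_{I\in\mathcal W_\tau}\sqrt{\widehat S_{k,I}}+\beta^3\kappa J_\tau^2,\qquad \Gamma_k=C_1\min_{\tau\in\mathcal T}R_k(\tau).$$
The observable quantity $\Gamma_k$ will turn out to bound the regret so far. Let $\mathcal F_k$ contain those $f\in\mathcal F$ for which
$$\sum_{i<k}\sum_{m\in I}\ell_m(\xi_{i,m})^2\le2\kappa(\widehat S_{k,I}+\Gamma_k)\quad\text{for all }\tau\in\mathcal T,\ I\in\mathcal W_\tau.\tag{3}$$

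> **Algorithm 1 (VSR).** For $k=1,\dots,K$:
>
> 1. Observe $s_{k,H}$ and compute
> $$f_k\in\arg\max_{f\in\mathcal F_k}\Big\{V_H^f(s_{k,H})-\tfrac1\beta\big(\mathcal L_k(f)-\beta\big)_+\Big\}.$$
> If $\mathcal F_k$ is empty, take any $f_k\in\mathcal F$.
> 2. Run the greedy policy $\pi_k$ of $f_k$ and store the transitions.

The loss is charged only above its noise level $\beta$, so the weight on the value incentive does not have to be tuned to the variance.

### 3.2 Theoretical guarantees

**Theorem 1 (upper bound).** Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Set $\beta=C_0d\log(2dKH/\delta)$ and $\kappa=5\lceil\log_2(8K/\delta)\rceil$. For suitable absolute constants $C_0,C_1$, with probability at least $1-\delta$, VSR satisfies
$$\mathsf{Regret}(K)=\widetilde O\Big(\min\Big\{d^{5/2}(K\,\mathsf{Var}_K)^{1/4}+d^{17/5}K^{2/5},\ \ d^{3/2}\sqrt{H\,\mathsf{Var}_K}+d^3H^2,\ \ d^2\sqrt K\Big\}\Big).$$
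If $P$ is deterministic, then $\mathsf{Regret}(K)=\widetilde O(d^2)$ on the same event.

The first bound is both horizon-free and variance-dependent. The third shows that VSR also improves on the worst-case bound of Zhang et al. (2024). The next theorem shows that the factor $\sqrt H$ in the second bound is necessary.

**Theorem 2 (lower bound).** Let $H\ge128$, $M=\lceil\log_2H\rceil$ and $K\ge10^7H^2M^3$. There is a family of finite MDPs satisfying Assumptions 1 and 2 with $d=6M(M+1)+12$. Its members share their features, their initial state and a reward function with values in $[0,1/H]$. For every algorithm, on some member of the family, $R=\mathbb E\,\mathsf{Regret}(K)$ satisfies
$$R\ge\frac{\sqrt K}{3000\,HM^{3/2}},\qquad \mathbb E\mathsf{Var}_K\le\frac K{H^3}+\frac{3R}H,\qquad R\ge\frac{\sqrt{H\,\mathbb E\mathsf{Var}_K}}{230}.$$

**Corollary 1.** Fix $a\in(1/3,1/2]$ and $c<1/2$. No algorithm guarantees
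$$\mathsf{Regret}(K)\le\mathrm{poly}\big(d,\log(KH/\delta)\big)\cdot\big(K^{1/2-a}\mathsf{Var}_K^a+K^c\big)$$
with probability $1-\delta$ on all MDPs satisfying Assumptions 1 and 2.

The case $a=1/2$, $c=0$ is the guarantee that holds for linear mixture MDPs. In our hard instances, the return of the optimal policy has variance at most $H^{-3}$, so replacing $\mathsf{Var}_K$ by $K$ times that variance does not help. The lower bound does not address the coarser measure that maximizes the variance over all policies.

## 4 Conclusion

Linear MDPs admit horizon-free, variance-dependent regret, but not at the rate available in tabular and linear mixture MDPs. The upper bound comes from adding redundant constraints to a value-incentivized Lagrangian. The lower bound comes from transitions that are quiet for their own deadline and noisy for every other one. It remains open to find the exact exponent in $[1/4,1/3]$, to remove the $K^{2/5}$ term, and to obtain the upper bound in polynomial time.

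## Appendix A. Technical Lemmas

**Lemma 1 (standard martingale bounds).** Let $(y_t)$ be adapted, let $\mathbb E_t$ denote expectation given the past, and put $\iota=\log(1/\delta)$. Each inequality below holds for all partial sums simultaneously with probability at least $1-\delta$.

- If $\mathbb E_ty_t=0$ and $|y_t|\le1/2$, then $\sum(y_t-y_t^2)\le\iota$, and $\sum y_t\le\sum\mathbb E_ty_t^2+\iota$.
- If $y_t\in[0,1]$, then $\sum y_t\le2\sum\mathbb E_ty_t+\iota$, and $\sum\mathbb E_ty_t\le2\sum y_t+2\iota$.

*Proof.* On the respective ranges, $e^{y-y^2}\le1+y$, $e^y\le1+y+y^2$, $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Each gives a nonnegative supermartingale, to which Ville's inequality applies. ∎

**Lemma 2 (slow variation; cf. Zhang et al., 2024).** $\|Q_n^\star-Q_{n-1}^\star\|_\infty\le2d/n$.

*Proof.* Work in the span of the features. Choose a basis $\phi(z_1),\phi(z_2),\dots$ whose absolute determinant is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis. The function $Q_n^\star-Q_{n-1}^\star$ is linear and nonnegative, so its sup norm is at most $2\sum_j(Q_n^\star-Q_{n-1}^\star)(z_j)$. These bounds sum over $n$ to at most $2d$. The sup norms are nonincreasing in $n$ because the Bellman operator is nonexpansive. ∎

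**Lemma 3 ($\ell_1$ potential).** Let $Z_1,Z_2,\dots$ be lists of vectors in the unit ball of $\mathbb R^d$, with at most $KH$ vectors in total. There are weights $\omega(x)\ge0$, one per list entry, such that for every $w\in\mathbb R^d$ and $x\in Z_i$,
$$|\langle w,x\rangle|\le\omega(x)\Big(\|w\|_2+\sum_{j<i}\sum_{x'\in Z_j}|\langle w,x'\rangle|\Big),\qquad\text{and}\qquad \sum_i\Big(1\wedge\sum_{x\in Z_i}\omega(x)\Big)\le4d\log(1+KH).$$

*Proof.* Give zero vectors weight zero and discard them. Put $\Sigma_1=I$, $\omega(x)=\|x\|_{\Sigma_i^{-1}}$ for $x\in Z_i$, and $\Sigma_{i+1}=\Sigma_i+\sum_{x\in Z_i}xx^\top/\omega(x)$. For $x'\in Z_j$ with $j\le i$, we have $|\langle w,x'\rangle|\le\omega(x')\|w\|_{\Sigma_i}$. Thus
$$\|w\|_{\Sigma_i}^2=\|w\|_2^2+\sum_{j<i}\sum_{x'\in Z_j}\frac{\langle w,x'\rangle^2}{\omega(x')}\le\|w\|_{\Sigma_i}\Big(\|w\|_2+\sum_{j<i}\sum_{x'\in Z_j}|\langle w,x'\rangle|\Big).$$
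This proves the first claim, and also gives $\Sigma_i\preceq(1+KH)^2I$.

Since $\det(I+N)\ge1+\operatorname{tr}N$ for $N\succeq0$, we have $\det\Sigma_{i+1}/\det\Sigma_i\ge1+\sum_{x\in Z_i}\omega(x)$. Take logarithms, sum, and use $1\wedge y\le2\log(1+y)$. ∎

## Appendix B. Proofs for the Upper Bound

### B.1 Proof of Theorem 1

**Notation and preparation.** Take $C_0\ge2$, so that $d\le\beta$ and $d\log(1+KH)\le\beta$. Until $C_1$ is fixed in Step 1, implicit constants do not depend on it.

Let $f^\star$ consist of $Q^\star$ and $G^\star_{n,\tau,c}=P[V^\star_{n-1}-c]_\tau$. By Assumptions 1 and 2 and Lemma 2, $f^\star\in\mathcal F$. For any $f\in\mathcal F$, denote the conditional means of its residuals by $\Delta_n$, $\Delta_{n,\tau,c}$ and $\Delta_{n,\tau}$. The first two are linear, have norm at most $4\sqrt d$, and are bounded by 2. The third satisfies
$$\Delta_{n,\tau}(z)=\Delta_n(z)-\Delta_{n,\tau,\,Q_n(z)-r(z)}(z).\tag{4}$$
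All three vanish for $f^\star$. Superscripts $k$ and $\star$ refer to $f_k$ and $f^\star$.

For $\tau>0$, let
$$h_\tau(y)=\int_0^y\frac{[u]_\tau-\tau}{2\tau}\,du.$$
Let $\Psi$ be the family of functions $\psi(z,s')=h(V(s')-c(z))$ in which:

- $V=\max_aQ$ for a $[0,1]$-valued linear function $Q$ of norm at most $2\sqrt d$;
- $c$ is a constant in $[-1,1]$, or $c=Q'-r$ for another such function $Q'$;
- $h$ is the identity, $[\cdot]_\tau$, $\{\cdot\}_\tau$ or $h_\tau$, with $\tau\in\mathcal T$.

Every such $h$ is 1-Lipschitz and vanishes at zero. Hence $|\psi|\le2$, the noise $x_\psi=\psi-P\psi$ lies in $[-1,1]$, and $\mathbb V_z(\psi)\le\mathbb V_z(V)$. Every residual has the form $\ell=\Delta-x_\psi$ with $\psi\in\Psi$ and $|\Delta|\le4$.

Finally, let $\mathbb E_k$ condition on the history up to and including $s_{k,H}$, and define
$$A_k=1\wedge\sum_n|\Delta_n^k(z_{k,n})|,\qquad X_k=1\wedge\sum_n(\ell_n^k-\ell_n^\star)(\xi_{k,n})^2,\qquad Y_{k,I}=\sum_{n\in I}\ell_n^\star(\xi_{k,n})^2.$$
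The following lemmas are proved in Section B.2.

**Lemma 4 (good event).** With probability at least $1-\delta$, the following statements hold. For all $k$, all intervals $I$, all $\psi\in\Psi$ and all $\lambda\in\Lambda$, with sums over $\mathcal D_{k,I}$,
$$\sum(\lambda x_\psi-\lambda^2x_\psi^2)\le\beta,\qquad \sum\lambda x_\psi\le\sum\lambda^2\mathbb V_z(\psi)+\beta,\tag{5}$$
$$\sum x_\psi^2\le2\sum\mathbb V_z(\psi)+\beta,\qquad \sum\mathbb V_z(\psi)\le2\sum\psi^2+\beta.\tag{6}$$
Moreover, for all $k\le K$,
$$Y_{k,[H]}\le\kappa,\qquad \sum_{i\le K}Y_{i,[H]}\le2\mathsf{Var}_K+\kappa,\tag{7}$$
$$\sum_{i\le k}X_i\le2\sum_{i\le k}\mathbb E_iX_i+\kappa,\qquad \sum_{i\le k}\mathbb E_iA_i\le2\sum_{i\le k}A_i+2\kappa.\tag{8}$$

We work on this event from now on.

**Lemma 5 (small loss gives small error).** Suppose a residual $\ell=\Delta-x_\psi$ satisfies $\mathcal L(\ell;\mathcal D_{k,I})\le2\beta$. If $e$ is linear of norm at most $4\sqrt d$, then, with sums over $\mathcal D_{k,I}$,
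$$\sum|e|\lesssim\sum|\Delta-e|+\sqrt{\beta\sum\mathbb V_z(\psi)}+\beta.$$

**Lemma 6 (errors on blocks).** If $\mathcal L_k(f)\le2\beta$, then for every block $B$, every $n\in B$, and all $\tau$ and $c$,
$$\sum_{\mathcal D_{k,B}}|\Delta_n|\lesssim\beta\sqrt K,\qquad \sum_{\mathcal D_{k,B}}|\Delta_{n,\tau,c}|\lesssim\beta(1+\sqrt{\tau K}).$$

**Lemma 7 (errors along the played episodes).** Suppose $f_i\in\mathcal F_i$ and $\mathcal L_i(f_i)\le2\beta$ for all $i\le k$. Then for every $\tau\in\mathcal T$,
$$\sum_{i\le k}A_i\lesssim R_{k+1}(\tau)+J_\tau\sqrt{\beta^3\kappa\Gamma_{k+1}}.$$
The same sum is $O(L\beta^2\sqrt K)$, and it is $O(L\beta^2)$ if $P$ is deterministic.

**Lemma 8 (one episode).** If $V_H^k(s_{k,H})\ge V_H^\star(s_{k,H})$, then
$$(V_H^\star-V_H^{\pi_k})(s_{k,H})\le2\mathbb E_kA_k,\qquad \mathbb E_kX_k\le10\,\mathbb E_kA_k.$$

**Step 1: the true hypothesis remains feasible.** The class $\Lambda$ is symmetric, so (5) gives $\mathcal L_k(f^\star)\le\beta$ for every $k$. Whenever $f^\star\in\mathcal F_k$, comparing objectives and using $0\le V\le1$ gives
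$$V_H^k(s_{k,H})\ge V_H^\star(s_{k,H}),\qquad \mathcal L_k(f_k)\le2\beta.\tag{9}$$

Clearly $f^\star\in\mathcal F_1$. Suppose $f^\star\in\mathcal F_i$ for all $i\le k$. By (8), (9) and Lemmas 7 and 8, there is an absolute constant $C$ such that, for every $\tau$,
$$\sum_{i\le k}X_i\le40\sum_{i\le k}A_i+41\kappa\le CR_{k+1}(\tau)+CJ_\tau\sqrt{\beta^3\kappa\Gamma_{k+1}}\le\Big(C+\frac{C^2}2\Big)R_{k+1}(\tau)+\frac{\Gamma_{k+1}}2.$$
The last step uses $\beta^3\kappa J_\tau^2\le R_{k+1}(\tau)$. Fix $C_1=2C+C^2$ and take the minimizing $\tau$. Then
$$\sum_{i\le k}X_i\le40\sum_{i\le k}A_i+41\kappa\le\Gamma_{k+1}.\tag{10}$$

By (7), for every window $I$,
$$Y_{i,I}\le\kappa(1\wedge Y_{i,I})\le2\kappa\Big(1\wedge\sum_{m\in I}\ell_m^i(\xi_{i,m})^2\Big)+2\kappa X_i.$$
Summing over $i\le k$ and using (10) shows that $f^\star$ satisfies (3) at episode $k+1$. By induction, (9) and (10) hold for all $k\le K$.

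**Step 2: bounding the regret by $\Gamma_{K+1}$.** Write $\Gamma=\Gamma_{K+1}$. Lemma 8, (8) and (10) give
$$\mathsf{Regret}(K)\le4\sum_{k\le K}A_k+4\kappa\le\Gamma.$$
The first inequality and Lemma 7 already give the bound $\widetilde O(d^2\sqrt K)$, and the bound $\widetilde O(d^2)$ for deterministic transitions.

**Step 3: bounding $\Gamma$ by the variance.** By (10),
$$\widehat S_{K+1,I}\le2\sum_kY_{k,I}+2\sum_kX_k\le2\sum_kY_{k,I}+2\Gamma.$$
Cauchy–Schwarz and (7) then give
$$\sum_{I\in\mathcal W_\tau}\sqrt{\widehat S_{K+1,I}}\lesssim\sqrt{J_\tau(\mathsf{Var}_K+\kappa)}+J_\tau\sqrt\Gamma.$$
Substitute this into $\Gamma\le C_1R_{K+1}(\tau)$ and solve for $\Gamma$. For all $\tau\in\mathcal T$ simultaneously,
$$\Gamma\lesssim L\beta^3(1+\sqrt{\tau K})+\sqrt{\beta^3\kappa J_\tau\mathsf{Var}_K}+\beta^3\kappa J_\tau^2.$$
The choice $\tau=0$ has $J_0=H$ and proves the second bound of the theorem. For $\tau>0$ we obtain
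$$\Gamma=\widetilde O\big(d^3\sqrt{\tau K}+d^2\sqrt{\mathsf{Var}_K/\tau}+d^5/\tau^2\big).$$

Let $\tau_\star=\max\{d^{-1}\sqrt{\mathsf{Var}_K/K},\ (d^4/K)^{1/5}\}$. If $\tau_\star\le1$, a grid point within a factor two of $\tau_\star$ proves the first bound. Otherwise either $\mathsf{Var}_K>K$ or $K<d^4$. In these two cases the first bound follows from $\mathsf{Regret}(K)=\widetilde O(d^2\sqrt K)$ and from $\mathsf{Regret}(K)\le K$, respectively. ∎

### B.2 Proof of key lemmas

#### B.2.1 Proof of Lemma 4

For fixed $I$, $\psi$ and $\lambda$, apply Lemma 1 to $\lambda x_\psi$, $x_\psi^2$ and $\psi^2/4$, noting that $\mathbb V_z(\psi)\le P\psi^2$.

There are at most $H^2$ intervals and $O(\log(2K))$ choices of $h$. Given $h$, the pair $(\psi,\lambda)$ has $O(d)$ real parameters, each bounded by $4\sqrt dKH$. All sums in (5) and (6) are $O(KH)$-Lipschitz in these parameters. A net of logarithmic size $O(d\log(2dKH))$ therefore approximates every sum to within one. For large enough $C_0$, a union bound proves (5) and (6) with probability at least $1-\delta/2$.

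Lemma 1 gives the second inequality of (7) and both inequalities of (8), each with probability at least $1-\delta/8$.

It remains to prove $Y_{k,[H]}\le\kappa$. From any state with $n$ steps left, and under any policy, telescoping and $0\le PV^\star_{m-1}(z_m)\le V_m^\star(s_m)\le1$ give
$$\mathbb E\sum_{m\le n}(\ell_m^\star)^2\le\mathbb E\sum_{m\le n}\big(V_m^\star(s_m)^2-(PV_{m-1}^\star(z_m))^2\big)\le2\,\mathbb E\sum_{m\le n}\big(V_m^\star(s_m)-PV_{m-1}^\star(z_m)\big)\le2.$$
Cut the episode whenever the sum of $(\ell_m^\star)^2$ since the previous cut reaches 4. Each piece has sum at most 5. By Markov's inequality, each further cut occurs with conditional probability at most $1/2$. Thus $\Pr(Y_{k,[H]}>5j)\le2^{-j}$, and a union bound over $k$ costs at most $\delta/8$. ∎

#### B.2.2 Proof of Lemma 5

Take $\lambda=\gamma u$ with $u=[KHe]_1$ and $0<\gamma\le1/16$. Write $S=\sum\mathbb V_z(\psi)$. The hypothesis, (5), (6) and $\ell^2\le8|\Delta|+2x_\psi^2$ give
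$$\gamma\sum u\Delta=\sum\lambda\ell+\sum\lambda x_\psi\le3\beta+\gamma^2\sum\ell^2+\gamma^2S\le4\beta+8\gamma^2\sum|\Delta|+5\gamma^2S.$$
We also have $u\Delta\ge|e|-1/(KH)-|\Delta-e|$ and $|\Delta|\le|e|+|\Delta-e|$. Since $8\gamma\le1/2$, rearranging yields
$$\sum|e|\le3\sum|\Delta-e|+10\gamma S+8\beta/\gamma+2.$$
Choose $\gamma=\min\{1/16,\sqrt{\beta/S}\}$. ∎

#### B.2.3 Proof of Lemma 6

All sums are over $\mathcal D_{k,B}$. Write $V=V_{n-1}$, $S=\sum\mathbb V_z(V)$ and $A=\sum|\Delta_n|$. Lemma 5 with $e=\Delta_n$ gives
$$A\lesssim\sqrt{\beta S}+\beta.\tag{11}$$

Fix $\tau>0$ and $c$. The function $h=h_\tau$ is convex, nonincreasing and 1-Lipschitz, and $h'$ is $1/(2\tau)$-Lipschitz. Convexity and smoothness imply
$$h(y)-h(p)-h'(p)(y-p)\ge\tau\big(h'(y)-h'(p)\big)^2=\frac{([y]_\tau-[p]_\tau)^2}{4\tau}.$$
Take $y=V(s')-c$ and $p=PV(z)-c$, and average over $s'$. This gives
$$\mathbb V_z([V-c]_\tau)\le4\tau\big(P[h(V-c)](z)-h(PV(z)-c)\big).$$

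Next, $PV(z)=Q_n(z)-r(z)-\Delta_n(z)\le V(s)+2d/n+|\Delta_n(z)|$. With $\psi=h(V-c)$, the last parenthesis is therefore at most
$$-x_\psi+h(V(s')-c)-h(V(s)-c)+2d/n+|\Delta_n(z)|.$$
We sum these terms separately.

- By (5) with $\lambda=-1/16$, we have $\sum(-x_\psi)\le S/16+16\beta$.
- The differences of $h$ telescope to at most 1 in each episode.
- Since $|B|\le n$, the terms $2d/n$ contribute at most $2d$ per episode.

Hence
$$\sum\mathbb V_z([V-c]_\tau)\le4\tau\big(S/16+16\beta+3dK+A\big).\tag{12}$$
For $\tau=1$ and $c=0$, the left side equals $S$. Together with (11), this gives $S\lesssim\beta K$ and $A\lesssim\beta\sqrt K$.

For general $\tau>0$, the right side of (12) is then $O(\tau\beta K)$. Lemma 5 with $e=\Delta_{n,\tau,c}$ proves the second claim. For $\tau=0$, that residual is identically zero. ∎

#### B.2.4 Proof of Lemma 7

**Clipped errors at individual transitions.** For each block $B$, apply Lemma 3 to the features of all its transitions in chronological order, with one transition per list. Let $\bar\omega(\xi)$ be the resulting weight, capped at one. For $I\in\mathcal W_\tau$, let $m_I$ be the sum of $\bar\omega$ over all transitions with step index in $I$. Then $\sum_Im_I\lesssim L\beta$.

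Fix $i\le k$, a window $I\subseteq B$ and $n\in I$. For every $\xi\in\mathcal D_{i,B}$ and every $c$,
$$|\Delta^i_{n,\tau,c}(z)|\lesssim\bar\omega(\xi)\,\beta(1+\sqrt{\tau K}).\tag{13}$$
If $\bar\omega(\xi)<1$, this follows from Lemmas 3 and 6. Otherwise it holds because the left side is one term of the sum in Lemma 6. As (13) holds for all $c$, we may let $c$ depend on $\xi$.

**Past errors on a window.** The noise of $\ell^i_{n,\tau}$ comes from $\psi=\{-\ell_n^i\}_\tau$. On a transition collected at step $m\in I$, inequality (2) gives $|\psi|\le|\ell_m^i|$. Since $\widehat S_{i,I}$ and $\Gamma_i$ are nondecreasing in $i$, (3) and (6) give
$$\sum_{\mathcal D_{i,I}}\mathbb V_z(\psi)\le4\kappa(\widehat S_{k+1,I}+\Gamma_{k+1})+\beta.$$
Apply Lemma 5 to $\ell^i_{n,\tau}$ with $e=\Delta_n^i$, and bound $|\Delta-e|$ by (4) and (13). We obtain
$$\sum_{\mathcal D_{i,I}}|\Delta_n^i|\lesssim a_I:=m_I\beta(1+\sqrt{\tau K})+\sqrt{\beta\kappa(\widehat S_{k+1,I}+\Gamma_{k+1})}+\beta.$$

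**Current errors.** Apply Lemma 3 again, now to the lists $Z_i=(\phi(z_{i,n}))_{n\in I}$. Let $\Omega_{i,I}$ be the total weight of $Z_i$. Each $\Delta_n^i$ has norm at most $4\sqrt d\lesssim a_I$, so
$$\sum_{n\in I}|\Delta_n^i(z_{i,n})|\lesssim\Omega_{i,I}\,a_I.$$
Since $a_I\ge1$,
$$\sum_{i\le k}A_i\lesssim\sum_Ia_I\sum_{i\le k}(1\wedge\Omega_{i,I})\lesssim\beta\sum_Ia_I\lesssim R_{k+1}(\tau)+J_\tau\sqrt{\beta^3\kappa\Gamma_{k+1}}.$$

For the other two claims, repeat this last paragraph with the $L$ blocks in place of the windows. Lemma 6 allows $a_B=\beta\sqrt K$. If $P$ is deterministic, (11) allows $a_B=\beta$. ∎

#### B.2.5 Proof of Lemma 8

Drop the index $k$ and put $\alpha=\mathbb E_kA_k$. Stop just before the first step whose value of $|\Delta_n(z_n)|$ would take the running sum above one, and call the earlier steps *active*. Whether a step is active is determined before its transition. Stopping has probability at most $\alpha$, and $\mathbb E\sum_{\rm active}|\Delta_n|\le\alpha$.

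The policy is greedy, so $V_n(s_n)=r(z_n)+PV_{n-1}(z_n)+\Delta_n(z_n)$. Telescoping over the active steps, with $r\ge0$ and $V\le1$, gives $V_H(s_H)\le V_H^\pi(s_H)+2\alpha$. This proves the first claim.

Let $U_n=V_n-V_n^\star\in[-1,1]$ and $\mathrm{gap}_n=V_n^\star(s_n)-Q_n^\star(z_n)\ge0$. Then $U_n(s_n)-PU_{n-1}(z_n)=\Delta_n-\mathrm{gap}_n$, and so
$$\mathbb E\big[(\ell_n-\ell_n^\star)^2\mid z_n\big]=\Delta_n^2+\mathbb V_{z_n}(U_{n-1})\le P[U_{n-1}^2](z_n)-U_n(s_n)^2+4|\Delta_n|+2\,\mathrm{gap}_n.$$
Sum over the active steps and take expectations. The first two terms telescope to at most $\alpha$, because $U_0=0$. The expected sum of all gaps is $(V_H^\star-V_H^\pi)(s_H)\le2\alpha$. The total is thus at most $9\alpha$. Adding the probability of stopping gives $\mathbb E_kX_k\le10\alpha$. ∎

## Appendix C. Proofs for the Lower Bound

### C.1 Proof of Theorem 2

At each step, the learner declares how many steps will remain and may then receive an offer. Offer $j$ is profitable only when exactly $j$ steps remain, and short cycles enforce this without a clock in the state. Offers for undeclared deadlines are much more frequent than the declared one. They add no variance after a truthful declaration, but their fluctuations hide the parameters that matter at other steps.

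**Step 1: the construction.** Put
$$g=\frac1{2H},\qquad b=\frac g{2M},\qquad q=\frac1{32H},\qquad \nu=\frac q{HM},\qquad \epsilon=\frac1{8\sqrt{K\nu}}\le\frac12.$$
For an integer $t$, let $\chi(t)$ be the fraction of $p\in[M]$ that do not divide $t$. Then $\chi(0)=0$. Nair (1982) proved that $\operatorname{lcm}(1,\dots,M)\ge2^M$ for $M\ge7$, so
$$\chi(t)\ge1/M\quad\text{for }0<|t|<H.\tag{14}$$

*Cycle states.* For $p\in[M]$ and $i\in\mathbb Z_p$, there is a state $(p,i)$ and there are two entry states $(p,i,y)$, with $y\in\{0,b\}$. All three move to $(p,i+1)$ under every action. Their rewards are
$$r(p,i)=g\big(1+\mathbf 1\{i+1\equiv0\}-\mathbf 1\{i\equiv0\}\big),\qquad r(p,i,y)=g\,\mathbf 1\{i+1\equiv0\}+y.$$
Let $\rho_{m,y}$ be the law of $(p,-m,y)$ for uniform $p\in[M]$. The rewards telescope, so for $n\ge1$,
$$V_n^\star(p,-m,y)=ng+y-g\,\mathbf 1\{p\nmid n-m\}.\tag{15}$$

*Main states.* These are the initial state $o$ and the offers $x_j$, for $j\in\mathcal J=\{2,\dots,H-1\}$. Every action at a main state pays $g$. Instances are indexed by $v\in\{\pm1\}^{\mathcal J}$. At any main state, the action $(m,u)\in[H-1]\times\{\pm1\}$ leads

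- to a draw from $\rho_{m,0}$ with probability $q$;
- to $x_j$ with probability $q\chi(j-m)+\nu(1+\epsilon uv_j)$, for each $j\in\mathcal J$;
- to $o$ with the remaining probability, which is at least $1/2$.

One further action, *accept*, leads from $x_j$ to a draw from $\rho_{j-1,b}$. At $o$ we identify it with the action $(1,1)$. All rewards lie in $[0,1/H]$, so Assumption 2 holds.

**Step 2: linearity.** Let $N=M(M+1)/2$, and write $\mathbf e_s$ for the point mass at $s$. The transition law of $(m,u)$ is $\mu_0+u\mu_1+M^{-1}\sum_p\mu_{p,\,m\bmod p}$, where
$$\mu_0=\mathbf e_o+\nu\sum_j(\mathbf e_{x_j}-\mathbf e_o),\qquad \mu_1=\nu\epsilon\sum_jv_j(\mathbf e_{x_j}-\mathbf e_o),$$
$$\mu_{p,i}=q(\mathbf e_{(p,-i,0)}-\mathbf e_o)+q\sum_{j\not\equiv i\ (\mathrm{mod}\ p)}(\mathbf e_{x_j}-\mathbf e_o).$$
Every other transition law is a convex combination of the $2N$ point masses at the states $(p,i)$ and $(p,i,b)$. Each of these $3N+2$ measures has total variation norm at most one.

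Use their coefficients, together with the reward, as features. These $3N+3$ coordinates do not depend on $v$, and the feature vector has norm at most 2. Halve the features, double the parameters, and pad with zeros to dimension $d=4(3N+3)$. Then Assumption 1 holds.

**Step 3: values and gaps.** Let $W_n=V_n^\star(o)-ng$. We claim that
$$0\le W_n\le2n\nu b\le b/2,\qquad V_n^\star(x_j)=\begin{cases}ng+b,&j=n,\\ ng+W_n,&j\ne n.\end{cases}$$
This holds for $n=1$. Let $n\ge2$, and assume the claim for $t=n-1$. By (15), at every main state,
$$Q_n^\star(\cdot,(m,u))=ng+(1-q)W_t-qg\chi(t-m)+\mathbf 1\{t\in\mathcal J\}\big(q\chi(t-m)+\nu(1+\epsilon uv_t)\big)(b-W_t).$$
Since $b/2\le b-W_t\le g/2$, this is maximized by $m=t$, together with $u=v_t$ when $t\in\mathcal J$. Hence $0\le W_n\le W_t+2\nu b$.

Accepting $x_j$ has value $ng+b-g\chi(n-j)$. This equals $ng+b$ if $j=n$, and is at most $ng-b$ otherwise, by (14). The claim follows.

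These formulas bound the gap $V_n^\star-Q_n^\star$ for $n\ge2$:
$$\mathrm{gap}_n(m,u)\ge\tfrac12qg\chi(t-m)+\nu\epsilon b\,\mathbf 1\{t\in\mathcal J,\ u\ne v_t\},\tag{16}$$
$$\mathrm{gap}_n(x_j,\text{accept})\ge\tfrac12g\chi(n-j)\ge b\qquad(j\ne n).\tag{17}$$
The expected regret is the expected sum of the gaps.

**Step 4: the variance.** For the action $(m,u)$ with $n\ge2$, take the second moment of $V_t^\star$ about $V_t^\star(o)$. This gives
$$\mathbb V(V_t^\star)\le2qW_t^2+2qg^2\chi(t-m)+\big(q\chi(t-m)+2\nu\big)b^2\le3\nu b^2+3qg^2\chi(t-m),$$
where we used $2qW_t^2\le8qH^2\nu^2b^2\le\nu b^2$.

Accepting $x_j$ has variance at most $g^2\chi(n-j)$. The variance is zero at cycle states and at $n=1$. By (16) and (17), the variance at every step is at most $3\nu b^2+6g\cdot\mathrm{gap}$. Thus, on every instance and for every algorithm,
$$\mathbb E\mathsf{Var}_K\le3KH\nu b^2+3R/H\le K/H^3+3R/H.\tag{18}$$
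An optimal policy has zero gaps, so the same calculation bounds the variance of its return by $H^{-3}$.

**Step 5: the information.** Let $v^j$ be $v$ with coordinate $j$ flipped, and let $\mathbb P_v$ be the law of the whole interaction. The flip affects only the actions $(m,u)$ at main states, where it changes the probabilities of $x_j$ and $o$ by $2\nu\epsilon$ each.

The probability of $x_j$ is at least $\nu/2$ if $j=m$, and at least $q/M=H\nu$ otherwise. Bounding KL by $\chi^2$-divergence, the one-step divergences sum over $j$ to at most
$$4\nu^2\epsilon^2\Big(\frac2\nu+\frac H{H\nu}+2H\Big)\le16\nu\epsilon^2.$$
This holds for every declaration $m$. The chain rule and $|\mathcal J|\ge H/2$ give
$$\frac1{|\mathcal J|}\sum_j\mathrm{KL}(\mathbb P_v\,\|\,\mathbb P_{v^j})\le32K\nu\epsilon^2=\frac12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$.

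Let $u_{k,j}$ be the sign played in episode $k$ with $j+1$ steps left. Set $u_{k,j}=1$ if the learner is then in a cycle state or accepts an offer. Pairing $v$ with $v^j$ shows that, for uniformly random $v$ and every $k$,
$$\mathbb E\sum_{j\in\mathcal J}\mathbf 1\{u_{k,j}\ne v_j\}\ge|\mathcal J|/4.\tag{19}$$

**Step 6: the regret.** Let $E_k$ be the event that, in episode $k$, the learner accepts some $x_j$ with $n\ge2$ steps left and $n\ne j$. The learner plays an action $(m,u)$ at a main state at every step $n\ge3$, unless one of the following occurs:

- the event $E_k$;
- a forced move to an entry state, which has probability at most $qH=1/32$;
- an offer $x_j$ arrives with exactly $j$ steps left, which has probability at most $H(q+2\nu)\le1/16$.

By (16), (17) and (19), the expected regret of episode $k$ under uniformly random $v$ is at least
$$b\Pr(E_k)+\nu\epsilon b\,|\mathcal J|\Big(\frac14-\frac18-\Pr(E_k)\Big)\ge\frac{\nu\epsilon bH}{16},$$
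where we used $\nu\epsilon|\mathcal J|\le1$. Hence some $v$ satisfies
$$R\ge\frac{K\nu\epsilon bH}{16}=\frac{bH\sqrt{K\nu}}{128}\ge\frac{\sqrt K}{3000\,HM^{3/2}}\ge1.$$
For this $v$, the first inequality of (18) gives $H\,\mathbb E\mathsf{Var}_K\le3(128R)^2+3R\le(230R)^2$. ∎

### C.2 Proof of Corollary 1

Suppose such an algorithm exists. Fix an integer $t\ge3$ with $t(1/2-c)>1$. Take $K=H^t$ and $\delta=1/K$, and let $H\to\infty$. On the instance from Theorem 2, Jensen's inequality gives
$$R\le\mathrm{polylog}(H)\Big(\sqrt K\,H^{-3a}+K^{1/2-a}(R/H)^a+K^c\Big)+1.$$
Divide by $R$ and use $R\ge\sqrt K/(H\,\mathrm{polylog}(H))$. Up to polylogarithmic factors, the three terms in parentheses become at most
$$H^{1-3a},\qquad K^{-a/2}H^{1-2a}\le H^{1-3a},\qquad H^{1-t(1/2-c)}.$$
All three are negative powers of $H$, and $1/R\to0$. The right side therefore tends to zero while the left side equals one, a contradiction. ∎
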